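# Optimal exponential rates for balancing algorithms in sequential selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BOLD algorithm of Chen and Ryzhov learns the optimal static allocation for ranking and selection with probability one. We strengthen this theorem to an exact large deviations law. For every sufficiently small fixed tolerance, we determine the exponential rate of the probability that BOLD violates the optimality conditions by that tolerance. In exponential families, no procedure that learns the optimal allocation has a better rate. The result covers normal samples with known variances, and smooth one-parameter families whose means lie in a known bounded interval. We then study the probability of incorrect selection under normal sampling. Here the exponent of BOLD can be smaller than the best attainable one by a factor that is exponential in the number of alternatives. A tuning-free change to one step of the algorithm removes this loss. On every instance with distinct means, its exponent is within a universal constant factor of that of any consistent procedure that learns the optimal allocation.

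## 1 Introduction

Ranking and selection is the problem of finding the best of $M\ge3$ alternatives from noisy observations. Alternative $x$ produces independent samples from a distribution $F_x$ with unknown mean $\mu_x$, and we take the means to be distinct. At stage $n$, one alternative $x^n$ is sampled. When the budget runs out, one alternative is selected, and the selection is correct if it has the largest mean.

If the sampling proportions are fixed in advance, the probability of incorrect selection (PICS) decays exponentially. Glynn & Juneja (2004) characterized the proportions $\alpha^*(\mu)$ that maximize the exponent through a system of balance conditions. These proportions depend on $\mu$, so they have to be learned. Chen & Ryzhov (2023) introduced the BOLD algorithm for this purpose. Their main result (Theorems 4.3 and 4.4 of the 2019 preprint) is that BOLD satisfies the balance conditions in the limit, almost surely, without tuning or forced exploration.

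One line of related work concerns the allocation itself. Chen (2026) extends the convergence result to unknown distributional families. Du et al. (2025) treat multi-parameter models and attain the optimal posterior rate in the sense of Russo (2020), and Qin & You (2023) prove convergence for a tuning-free top-two method. Bandyopadhyay et al. (2024) study a fixed-confidence analogue of BOLD that forces $n^\beta$ samples on each alternative, with $\beta<1$. They bound the allocation error by $O(n^{-3\beta/8})$ after a random time of finite mean. In clinical trials, the efficiency with which a design learns a target allocation is measured by its asymptotic variance (Hu et al., 2006, 2009; Yagouti et al., 2026).

A second line concerns PICS under adaptive sampling. Wu & Zhou (2018) show that it can decay subexponentially. Degenne (2023) and Goldberger (2026) show that the optimal static exponent cannot in general be attained on all instances at once. The closest work to ours is Li & Wan (2026), who characterize when a procedure that learns $\alpha^*$ can have a positive PICS exponent. In particular, they show that some such procedure does so for normal samples with known variances and distinct means.

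We prove three results that, to our knowledge, are new.

First, we replace the almost sure limit of Chen & Ryzhov (2023) by an exact rate. Let $N^n$ be the vector of sample sizes, and let $L$ measure the violation of the balance conditions, or the distance from $\alpha^*(\mu)$. Theorem 4.1 shows that, for every small fixed $\varepsilon>0$,
$$P\big(L(N^n/n)\ge\varepsilon\big)=e^{-nJ(\varepsilon)+o(n)},$$
where $J(\varepsilon)>0$ is the value of a finite-dimensional minimization. In exponential families, this exponent is the best possible among all procedures that learn $\alpha^*$, including those that solve the balance conditions exactly at every stage.

Second, for normal samples, we determine up to a universal factor how large the PICS exponent of such a procedure can be. Theorem 4.2 shows that it is at most $1/(2\mathcal H)$ for an explicit quantity $\mathcal H$. It also shows that a variant called *trimmed BOLD* achieves at least $1/(212\mathcal H)$. The ratio of these bounds does not depend on $M$, the means or the variances. Trimmed BOLD retains the optimal rate $J(\varepsilon)$.

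Third, BOLD itself has no such guarantee. Theorem 4.3 shows that, for equally spaced means, its PICS exponent is $O(M2^{-M/2})$, whereas that of trimmed BOLD is bounded below uniformly in $M$.

These results have limits. The range of $\varepsilon$ in Theorem 4.1 depends on the instance and is not made explicit. We allow one unknown parameter per alternative. Outside the normal case, we project the sample means onto a known bounded interval, which can be as wide as desired and does not affect $J$. Some restriction of this kind is to be expected. Our bounds imply exponential decay of PICS, and Li & Wan (2026) rule this out for unknown variances and for exponential, Poisson or Bernoulli samples with unrestricted means.

## 2 Preliminaries

Section 2.1 sets out the model, and Section 2.2 describes the optimal static allocation. Section 2.3 gives the change of measure behind our impossibility bounds. Section 2.4 lists the distributions and error measures of interest. All lemmas are proved in the Appendix.

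### 2.1 Definitions and notation

Label the alternatives so that $\mu_1>\dots>\mu_M$, and let $d=\min_{x\ne y}|\mu_x-\mu_y|$. The algorithms do not know this ordering. Each $F_x$ belongs to a known family indexed by its mean. We write $I_x(\cdot\,;\theta)$ for the Cramér rate function of the member with mean $\theta$. Thus $I_x(u;\mu_x)=\sup_\gamma\{\gamma u-\Psi_x(\gamma)\}$, where $\Psi_x$ is the log moment generating function of $F_x$. The following assumption is in force throughout.

**Assumption 2.1.** *Each $F_x$ is nondegenerate and $\Psi_x$ is finite near zero. There is a known closed interval $\Theta$, containing every $\mu_x$ in its interior, such that:*

*a) Each $I_x$ is twice continuously differentiable on an open set containing $\Theta\times\Theta$, and $0<\underline c\le\partial_u^2I_x\le\overline c<\infty$ on $\Theta\times\Theta$.*

*b) Either $\Theta$ is bounded, or $\Theta=\mathbb R$ and $F_x=\mathcal N(\mu_x,\lambda_x^2)$ with known $\lambda_x$ for all $x$.*

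Let $W_{x,1},W_{x,2},\dots$ be the successive samples of $x$, independent across alternatives. Let $\hat\theta_{x,k}$ be the average of the first $k$ of them, projected onto $\Theta$. After $n$ stages, alternative $x$ has $N_x^n$ samples and estimate $\theta_x^n=\hat\theta_{x,N_x^n}$. The selection $x^{*,n}$ maximizes $\theta^n_x$, with ties going to an alternative with the fewest samples.

The symbols $|\cdot|$ and $|\cdot|_\infty$ denote the Euclidean and maximum norms. The letters $c,C$ denote positive deterministic constants that may change from line to line. They may depend on the instance, but not on $n$.

### 2.2 The optimal static allocation

Suppose that $\theta\in\Theta^M$ has a unique largest coordinate $b$. For $x\ne b$ and $\rho>0$, define
$$g_x(\rho;\theta)=\min_{u\in[\theta_x,\theta_b]}\{I_b(u;\theta_b)+\rho I_x(u;\theta_x)\},\qquad h_x(\rho;\theta)=\frac{I_b(u_x;\theta_b)}{I_x(u_x;\theta_x)},\tag{1}$$
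where $u_x$ is the minimizer. We omit $\theta$ when it is clear from the context.

Under static proportions $\alpha$, the comparison between $b$ and $x$ has error exponent $\Gamma_x(\alpha;\theta)=\alpha_bg_x(\alpha_x/\alpha_b;\theta)$. Glynn & Juneja (2004) showed that the allocation maximizing $\min_{x\ne b}\Gamma_x$ satisfies the total and individual balance conditions
$$\sum_{x\ne b}h_x(\alpha_x/\alpha_b;\theta)=1,\qquad \Gamma_x(\alpha;\theta)=\Gamma_y(\alpha;\theta)\quad\text{for }x,y\ne b.\tag{2}$$

**Lemma 2.1.** *Let $\kappa=\overline c/\underline c$.*

*a) The minimizer $u_x$ is unique and lies in $(\theta_x,\theta_b)$. The functions $g_x,h_x$ are continuously differentiable in $(\rho,\theta)$, with strictly positive derivatives in $\rho$.*

*b) We have*
$$\kappa^{-3}\rho^2\le h_x(\rho)\le\kappa^3\rho^2,\qquad \underline c\le\frac{2(1+\rho)\,g_x(\rho)}{\rho\,(\theta_b-\theta_x)^2}\le\overline c.\tag{3}$$

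*c) The function $S(\tau)=\sum_{x\ne b}h_x(g_x^{-1}(\tau))$ is strictly increasing and equals $1$ at a unique point $g^*$. Hence (2) has a unique solution $\alpha^*(\theta)$ in the open simplex, given by $\alpha_x^*/\alpha_b^*=\rho_x^*:=g_x^{-1}(g^*)$. This solution is continuously differentiable in $\theta$.*

### 2.3 Change of measure

Let $P_\nu$ be the law under which each $F_x$ is replaced by its exponential tilt with mean $\nu_x$. The tilt has density $e^{\gamma_xw-\Psi_x(\gamma_x)}$ with respect to $F_x$, where $\Psi_x'(\gamma_x)=\nu_x$. The true law is $P=P_\mu$. In a natural exponential family, $P_\nu$ is simply the model with means $\nu$.

Let $U$ and $U^+$ be the closed cubes centered at $\mu$ with half-widths $r_0$ and $2r_0$. We fix $r_0\le d/8$ so small that:

- $U^+$ lies in the interior of $\Theta^M$;
- $P_\nu$ exists for all $\nu\in U$;
- $\sup_{\nu\in U}E_\nu e^{\eta_0|W_{x,1}-\nu_x|}<\infty$ for some $\eta_0>0$ and all $x$.

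For any sampling procedure, the log likelihood ratio of the first $n$ stages is
$$\log\frac{dP_\nu}{dP}=\sum_xN_x^n\big[I_x(\nu_x;\mu_x)+\gamma_x(\bar W_x^n-\nu_x)\big],\tag{4}$$
where $\bar W_x^n$ is the unprojected sample mean. Note that $\bar W^n=\theta^n$ whenever $\theta^n\in U^+$.

We say that a procedure *learns the optimal allocation at $\nu$* if $N^n/n\to\alpha^*(\nu)$ in $P_\nu$-probability. The procedure may be randomized and may depend on the budget $n$. Define
$$\Lambda(\nu)=\sum_x\alpha_x^*(\nu)\,I_x(\nu_x;\mu_x).\tag{5}$$
The next lemma is the classical argument of Bahadur (1960). Versions for adaptive sampling appear in Kaufmann et al. (2016) and Li & Wan (2026, Lemma 1).

**Lemma 2.2.** *Suppose that a procedure learns the optimal allocation at $\nu$. If the events $E_n$ are determined by its first $n$ stages and its selection, and $P_\nu(E_n)\to1$, then $\limsup_n-\frac1n\log P(E_n)\le\Lambda(\nu)$.*

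### 2.4 Examples

**Normal distributions.** We take $\Theta=\mathbb R$, so no projection occurs. Here $I_x(u;\theta)=(u-\theta)^2/(2\lambda_x^2)$, and
$$h_x(\rho)=\frac{\lambda_b^2\rho^2}{\lambda_x^2},\qquad\Gamma_x(\alpha;\theta)=\frac{(\theta_b-\theta_x)^2}{2(\lambda_b^2/\alpha_b+\lambda_x^2/\alpha_x)}.\tag{6}$$

**Other exponential families.** Assumption 2.1 holds for Bernoulli, Poisson and exponential samples, and for any other regular natural exponential family. One can take $\Theta$ to be any compact subinterval of the open range of means that has all $\mu_x$ in its interior.

**Measures of error.** We call $L$ a *regular loss* if $L=\phi\circ G$, where:

- $G$ is a continuously differentiable map from the open simplex to some $\mathbb R^p$, with $G(\alpha^*(\mu))=0$;
- $\phi:\mathbb R^p\to\mathbb R$ is convex and positively homogeneous;
- $\phi(Av)>0$ for some $v$, where $A$ is the Jacobian of $G\circ\alpha^*$ at $\mu$.

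The values of $L$ on the boundary of the simplex are arbitrary. Three natural choices are
$$L_1(\alpha)=\Big|\sum_{x\ge2}h_x(\alpha_x/\alpha_1;\mu)-1\Big|+\max_{x,y\ge2}\{\Gamma_x(\alpha;\mu)-\Gamma_y(\alpha;\mu)\},$$
$$L_2(\alpha)=|\alpha-\alpha^*(\mu)|,\qquad L_3(\alpha)=\max_{x\ge2}\{\Gamma_x(\alpha^*(\mu);\mu)-\Gamma_x(\alpha;\mu)\}.$$
They are, respectively, the violation of (2), the distance from its solution, and the shortfall in the static exponent.

All three are regular in natural exponential families. There, $\partial_\theta I_2(u;\mu_2)=(\mu_2-u)/\mathrm{Var}(F_2)$. Differentiating the identity $\Gamma_2(\alpha^*(\theta);\theta)=\Gamma_3(\alpha^*(\theta);\theta)$ in $\theta_2$ and using the envelope theorem gives
$$\frac{\partial}{\partial\theta_2}\Big[\Gamma_2(\alpha^*(\theta);\mu)-\Gamma_3(\alpha^*(\theta);\mu)\Big]_{\theta=\mu}=\frac{\alpha_2^*(\mu)\,(u_2-\mu_2)}{\mathrm{Var}(F_2)}>0.$$
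For each of the three losses, we can therefore take $v$ to be the second coordinate vector or its negative.

## 3 The BOLD algorithm and its trimmed version

Suppose that the largest estimate at stage $n$ is unique, and call $b=x^{*,n}$ the *leader*. For $x\ne b$, put $\rho_x=N_x^n/N_b^n$ and $\Gamma_x^n=N_b^ng_x(\rho_x;\theta^n)$. The *challenger* $z$ is a minimizer of $\Gamma_x^n$. BOLD chooses between $b$ and $z$ by evaluating the total balance condition at the ratios $\rho_x$.

A former leader may hold far more samples than its current comparison requires, and BOLD makes each new leader match this surplus. To prevent this, we define trimmed ratios $\tilde\rho_x\in(0,\rho_x]$ by
$$g_x(\tilde\rho_x;\theta^n)=g_z(\rho_z;\theta^n).\tag{7}$$
Thus $\tilde N_x=\tilde\rho_xN_b^n$ is the number of samples that $x$ would need to tie with the challenger, and $\tilde N_z=N_z^n$. Figure 1 states both algorithms.

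> **Step 0.** Sample each alternative once and set $n=M$.
>
> **Step 1.** If the largest estimate is shared, set $x^n=x^{*,n}$ and go to Step 4.
>
> **Step 2.** For BOLD, compute $\Delta^n=\sum_{x\ne b}h_x(\rho_x;\theta^n)$. For trimmed BOLD, compute $\tilde\Delta^n=\sum_{x\ne b}h_x(\tilde\rho_x;\theta^n)$.
>
> **Step 3.** Set $x^n=b$ if the computed value exceeds $1$, and $x^n=z$ otherwise.
>
> **Step 4.** Sample $x^n$, update its estimate, increase $n$ by one and go to Step 1.

*Figure 1: BOLD (Chen & Ryzhov, 2023) and trimmed BOLD.*

Since $\tilde\Delta^n\le\Delta^n$, both algorithms satisfy
$$x^n=b\ \Rightarrow\ \Delta^n>1,\qquad\qquad x^n=z\ \Rightarrow\ \tilde\Delta^n\le1.\tag{8}$$
Sections 4.1–4.3 use no other property of Step 3.

Trimming adds no tunable parameter. For normal samples it has a closed form, and the cost per stage remains $O(M)$: the leader is sampled exactly when
$$\Big(\frac{N_b^n}{\lambda_b}\Big)^2<\sum_{x\ne b}\Big(\frac{\tilde N_x}{\lambda_x}\Big)^2,\qquad\text{where}\quad\frac{\lambda_x^2}{\tilde N_x}=\frac{(\theta_b^n-\theta_x^n)^2}{2\Gamma_z^n}-\frac{\lambda_b^2}{N_b^n}.\tag{9}$$

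## 4 Theoretical analysis

Section 4.1 shows that undersampling an alternative is exponentially unlikely. Section 4.2 bounds the distance between the allocation and the estimated optimum $\alpha^*(\theta^n)$. Section 4.3 combines these bounds to obtain the exact learning rate. Sections 4.4 and 4.5 treat PICS under normal sampling.

The bounds in Sections 4.1–4.2 hold for both algorithms. They are proved uniformly over the tilted laws $P_\nu$, so that they can be applied after a change of measure.

### 4.1 Linear growth of the sample sizes

Without forced exploration, a few misleading samples can cause an alternative to be ignored for a long time. However, the estimated rates of the other alternatives grow linearly in the meantime. Staying ignored for a time of order $n$ therefore requires an exponentially unlikely error.

**Lemma 4.1.** *There is $a>0$ with the following property. For every $\xi>0$ there are $c,C$ such that, for all $\nu\in U$ and $n\ge M$,*
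$$P_\nu\Big(\min_xN_x^n<an\ \text{ or }\ |\theta^n-\nu|_\infty>\xi\Big)\le Ce^{-cn}.$$

### 4.2 Distance from the estimated optimum

For $\theta^n\in U^+$, define $T_x^n=N_x^n/\alpha_x^*(\theta^n)$. This is the total budget at which the current sample size of $x$ would be optimal. Neither algorithm computes these values. Nonetheless, both avoid the alternative with the largest one, by a margin proportional to their spread.

**Lemma 4.2.** *There is $c_0\in(0,1)$ such that, whenever $\theta^n\in U^+$ and $\min_xN_x^n\ge an$,*
$$\max_xT_x^n-T_{x^n}^n\ge c_0\big(\max_xT_x^n-\min_xT_x^n\big).$$

In the absence of noise, $\max_xT^n_x-n$ would thus fall by one at each stage until it became bounded. This is the discrete counterpart of an observation of Bandyopadhyay et al. (2024), whose fluid model reaches the optimal proportions in finite time. An exponential drift argument in the style of Hajek (1982) handles the noise.

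**Lemma 4.3.** *There are $c_1,C>0$ such that, for all $\nu\in U$, $n\ge M$ and $r\ge0$,*
$$P_\nu\big(\theta^n\in U^+,\ |N^n/n-\alpha^*(\theta^n)|\ge r\big)\le Ce^{-c_1nr}.$$

### 4.3 Exact rate of learning the optimal allocation

For a regular loss $L$, define
$$J(\varepsilon)=\min\{\Lambda(\nu):\ \nu\in U,\ L(\alpha^*(\nu))\ge\varepsilon\}.\tag{10}$$

The allocation can be wrong because the estimates are wrong, or because the algorithm fails to follow them. The first kind of error has an exponent that is quadratic in its size. By Lemma 4.3, the second has an exponent that is at least linear. For small $\varepsilon$, it is therefore never cheaper to replace any part of the first by the second. Part (c) of the next lemma expresses this, and is an instance of exact penalization (Clarke, 1983).

**Lemma 4.4.** *Let $L$ be a regular loss and $c'>0$. For all sufficiently small $\varepsilon>0$:*

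*a) $c\varepsilon^2\le J(\varepsilon)\le C\varepsilon^2$, and all minimizers in (10) lie within $C\varepsilon$ of $\mu$.*

*b) $J(\varepsilon)=\inf\{\Lambda(\nu):\nu\in U,\ L(\alpha^*(\nu))>\varepsilon\}$.*

*c) $\Lambda(\nu)+c'|\alpha-\alpha^*(\nu)|\ge J(\varepsilon)$ for all $\nu\in U$ and all $\alpha$ in the open simplex with $L(\alpha)\ge\varepsilon$.*

By part (a), $J(\varepsilon)$ does not depend on the choice of $U$ or $\Theta$ once $\varepsilon$ is small.

**Theorem 4.1.** *Let $L$ be a regular loss. There are $\varepsilon_0>0$ and $C<\infty$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, we have $J(\varepsilon)>0$ and the following hold.*

*a) Under BOLD and under trimmed BOLD,*
$$P\big(L(N^n/n)\ge\varepsilon\big)\le Cn^{2M}e^{-nJ(\varepsilon)}\quad\text{for all }n\ge M,\tag{11}$$
*and*
$$\lim_{n\to\infty}-\frac1n\log P\big(L(N^n/n)\ge\varepsilon\big)=J(\varepsilon).\tag{12}$$

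*b) Every procedure that learns the optimal allocation at all $\nu\in U$ satisfies*
$$\limsup_{n\to\infty}-\frac1n\log P\big(L(N^n/n)\ge\varepsilon\big)\le J(\varepsilon).$$

**Proof:** We start with (b). If $\nu\in U$ and $L(\alpha^*(\nu))>\varepsilon$, then $P_\nu(L(N^n/n)\ge\varepsilon)\to1$. Lemma 2.2 bounds the exponent by $\Lambda(\nu)$, and Lemma 4.4(b) completes the argument.

By Lemmas 4.1 and 4.3, both algorithms learn the optimal allocation at every $\nu\in U$. Hence (12) will follow from (b) and (11).

To prove (11), let $c_1$ be as in Lemma 4.3. Choose a cube $U'\subset U$ centered at $\mu$ on which $\sum_xI_x(\nu_x;\mu_x)\le c_1/2$. By Lemma 4.1, $P(\theta^n\notin U')\le Ce^{-c_2n}$ for some $c_2>0$. Take $\varepsilon_0$ so small that, for $\varepsilon<\varepsilon_0$, we have $J(\varepsilon)\le c_2$ and Lemma 4.4 applies with $c'=c_1/2$.

Partition $U'$ into at most $Cn^M$ cells of diameter at most $1/n$. Fix a cell $Q$, a point $\nu\in Q$, and a possible value $\alpha$ of $N^n/n$ with $L(\alpha)\ge\varepsilon$. Put
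$$r=|\alpha-\alpha^*(\nu)|,\qquad E=\{N^n=n\alpha,\ \theta^n\in Q\}.$$
On $E$, equation (4) gives
$$\log\frac{dP_\nu}{dP}\ge n\sum_x\alpha_xI_x(\nu_x;\mu_x)-C\ge n\Lambda(\nu)-\frac{nc_1r}2-C.$$
Since $\alpha^*$ is Lipschitz on $U$, we also have $|N^n/n-\alpha^*(\theta^n)|\ge r-C/n$ on $E$. Lemma 4.3 then gives $P_\nu(E)\le Ce^{-c_1nr}$. Combining the two bounds with Lemma 4.4(c),
$$P(E)\le C\exp\Big\{-n\Big(\Lambda(\nu)+\frac{c_1r}2\Big)\Big\}\le Ce^{-nJ(\varepsilon)}.$$
The constants do not depend on $Q$, $\alpha$ or $\varepsilon$. Summing over the cells and the at most $n^M$ values of $\alpha$, and adding $P(\theta^n\notin U')$, proves (11). $\square$

The almost sure theorem of Chen & Ryzhov (2023) follows, in our setting, from the Borel–Cantelli lemma. Indeed, Lemmas 4.1 and 4.3 give $\theta^n\to\mu$ and $N^n/n\to\alpha^*(\mu)$, so $\Delta^n\to1$ and $\Gamma_x^n/\Gamma_y^n\to1$. This consequence needs no projection when the samples lie in the open range of means of a regular exponential family. Almost every path of sample means then stays in one of countably many compact intervals $\Theta$.

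### 4.4 Probability of incorrect selection under trimmed BOLD

From here on, $F_x=\mathcal N(\mu_x,\lambda_x^2)$ and $\Theta=\mathbb R$. Define
$$\delta=\min_{x\ne y}\frac{|\mu_x-\mu_y|}{\lambda_x+\lambda_y},\qquad H_k=\sum_{x>k}\frac{\lambda_x^2}{(\mu_k-\mu_x)^2},\qquad\mathcal H=\max\Big\{\frac1{\delta^2},\ \max_{2\le k\le M-1}\frac{H_k}{k-1}\Big\}.\tag{13}$$
The two terms in $\mathcal H$ correspond to two ways of wasting the budget. Either two alternatives appear tied for the lead, or the best $k-1$ alternatives appear very poor and the budget goes to comparing the rest.

Let $\mathcal C$ be the class of procedures that, at every $\nu\in\mathbb R^M$ with distinct coordinates, learn the optimal allocation and select correctly with probability tending to one. Any selection rule is allowed. Both algorithms in Figure 1 belong to $\mathcal C$, by Lemmas 4.1 and 4.3.

Our guarantee rests on a pathwise inequality. For a budget $n$, let
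$$Z_x=\max_{1\le k\le n}\frac{\sqrt k\,|\hat\theta_{x,k}-\mu_x|}{\lambda_x},\qquad Z=(Z_1,\dots,Z_M).$$

**Lemma 4.5.** *Under trimmed BOLD, almost surely, $x^{*,n}\ne1$ implies $n-M\le106\,\mathcal H\,|Z|^2$.*

**Theorem 4.2.** *Consider any $M\ge3$, any distinct means and any known positive variances.*

*a) Trimmed BOLD satisfies, for all $n\ge M$,*
$$P(x^{*,n}\ne1)\le n^M\,P\Big(\chi_M^2\ge\frac{n-M}{106\,\mathcal H}\Big),$$
*where $\chi^2_M$ is chi-squared with $M$ degrees of freedom. Consequently,*
$$\liminf_{n\to\infty}-\frac1n\log P(x^{*,n}\ne1)\ge\frac1{212\,\mathcal H}.$$

*b) Every procedure in $\mathcal C$ satisfies $\displaystyle\limsup_{n\to\infty}-\frac1n\log\mathrm{PICS}\le\frac1{2\mathcal H}$.*

**Proof:** The variable $|Z|^2$ is the maximum of $\sum_xk_x(\hat\theta_{x,k_x}-\mu_x)^2/\lambda_x^2$ over the $n^M$ deterministic vectors $(k_1,\dots,k_M)$. Each of these sums has the $\chi^2_M$ distribution. Part (a) follows from Lemma 4.5 and a union bound.

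For (b), let $\nu$ have distinct coordinates, the largest being $b\ne1$. Lemma 2.2, applied to the event that $b$ is selected, bounds the exponent by $\Lambda(\nu)$. Write $\alpha=\alpha^*(\nu)$, and let $\Gamma^*$ be the common value of $\Gamma_x(\alpha;\nu)$. By (6),
$$\alpha_x\frac{(\nu_b-\nu_x)^2}{2\lambda_x^2}=\Gamma^*\Big(1+\frac{\lambda_b^2\alpha_x}{\lambda_x^2\alpha_b}\Big),\qquad x\ne b.\tag{14}$$
Total balance gives $\alpha_x/\lambda_x\le\alpha_b/\lambda_b$, so $\alpha_b\ge\lambda_b/\sum_y\lambda_y$.

Now let some coordinates of $\nu$ tend to $-\infty$, while $\nu_b$ and at least one other coordinate stay bounded. By (14) for that other coordinate, $\Gamma^*$ stays bounded. For each diverging coordinate $x$, (14) then gives $\alpha_x\to0$ and
$$\alpha_xI_x(\nu_x;\mu_x)=(1+o(1))\,\Gamma^*.\tag{15}$$
We use this in two ways.

*First construction.* Fix $2\le k\le M-1$. Keep $\nu_x=\mu_x$ for $x\ge k$, and let $\nu_x\to-\infty$ for $x<k$. Then $b=k$. By (14), $\alpha_x\ge2\Gamma^*\lambda_x^2/(\mu_k-\mu_x)^2$ for $x>k$, so $\Gamma^*\le1/(2H_k)$. By (15), $\limsup\Lambda(\nu)\le(k-1)/(2H_k)$.

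*Second construction.* Let $x<y$ attain the minimum defining $\delta$, and put $p=\mu_x-\delta\lambda_x=\mu_y+\delta\lambda_y$. Set $\nu_x=p$, let $\nu_y\downarrow p$, and send the other coordinates to $-\infty$. Then $b=y\ne1$ and $\Gamma^*\to0$. Both $I_x(\nu_x;\mu_x)$ and $I_y(\nu_y;\mu_y)$ tend to $\delta^2/2$. By (15), $\limsup\Lambda(\nu)\le\delta^2/2$.

The smallest of these bounds is $1/(2\mathcal H)$. $\square$

### 4.5 Probability of incorrect selection under BOLD

By Lemma 4.1, BOLD has a positive PICS exponent. We now show that it can be very small. Wu & Zhou (2018) used misleading initial samples to slow down other allocation rules. Here, such samples cause the alternatives to become the leader one after another, from worst to best. Total balance then doubles the sum of squared sample sizes at each change of leader.

**Theorem 4.3.** *Suppose that $\lambda_x=\lambda$ for all $x$. Under BOLD,*
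$$\limsup_{n\to\infty}-\frac1n\log P(x^{*,n}\ne1)\le(M-2)\,2^{-M/2}\,\frac{(\mu_{M-1}-\mu_M)^2}{\lambda^2}.$$

**Proof:** By scaling, take $\lambda=1$. Fix $\xi\in(0,d/4]$, and put $R=\mu_1-\mu_M+\xi$ and $d'=\mu_{M-1}-\mu_M+2\xi$. For $x\le M-2$, let $A_x=\mu_x-W_{x,1}$.

*The event.* Let $E_0$ be the event that, for all $k\ge1$,
$$|\hat\theta_{x,k}-\mu_x+A_x/k|\le\xi\ \ (x\le M-2),\qquad|\hat\theta_{x,k}-\mu_x|\le\xi\ \ (x\ge M-1).$$
It is independent of $A_1,\dots,A_{M-2}$. It has positive probability, because a standard normal random walk satisfies $|S_k|\le\xi k$ for all $k$ with positive probability. To see this, choose $k_0$ such that $\sup_k(|S_k|-\xi k)\le\xi k_0/2$ has positive probability, and precede the walk by $k_0$ steps of size at most $\xi/2$.

For $A>0$, let $E_A$ be the event that
$$A_x-A-(2R+2)(M-x)\in[0,1]\quad\text{for all }x\le M-2.$$
As $A\to\infty$,
$$-\log P(E_0\cap E_A)=(M-2)A^2/2+O(A).\tag{16}$$

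We work on $E_0\cap E_A$. The leader's estimate always lies in $[\mu_{M-1}-\xi,\ \mu_1+\xi]$, and so within $R$ of every true mean. Alternative $M$ is never the leader, nor is any $x\le M-2$ that has only one sample. For $x\le M-2$, let $t_x$ be the stage at which $x$ is chosen for the second time. This is almost surely finite by Lemma 4.1, and $x$ is the challenger at that stage.

*The order of the leaders.* Let $b$ be the leader at stage $t_x$, and suppress the time index. Then
$$\Gamma_x\ge\frac{(A_x-R)^2}{2(1+1/N_b)}.\tag{17}$$
Suppose that some $y$ with $x<y\le M-2$ has $N_y=1$ or $y<b$. In the first case, $\theta_b-\theta_y\le A_y+R$. In the second, $\theta_b\le\mu_b+\xi\le\mu_y-\xi$, so $\theta_b-\theta_y\le A_y/N_y$. In both cases $y\ne b$, and
$$\Gamma_y\le\frac{(A_y+R)^2}{2N_y^2(1/N_y+1/N_b)}\le\frac{(A_y+R)^2}{2(1+1/N_b)}<\Gamma_x,$$
because $A_x-A_y\ge2R+1$. This contradicts the choice of $x$ as challenger, so no such $y$ exists.

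Ruling out $N_y=1$ shows that $t_{M-2}<\dots<t_1$. At stage $t_x$, alternatives $1,\dots,x$ thus have one sample each, so $b>x$. Ruling out $y<b$, together with $b\ne M$, then gives $b=x+1$.

*Growth of the budget.* Let $Q_x=\sum_{y>x}(N_y^{t_x})^2$. BOLD does not sample the leader at stage $t_x$, so (6) gives
$$(N_{x+1}^{t_x})^2\ge\sum_{y>x+1}(N_y^{t_x})^2.$$
Hence $Q_x\ge2Q_{x+1}$ for $x\le M-3$, and $Q_{M-2}\ge2(N_M^{t_{M-2}})^2$. At stage $t_{M-2}$, (17) gives
$$\frac{A^2}{2(1+1/N_b)}\le\Gamma_{M-2}\le\Gamma_M\le\frac{N_M\,d'^2}{2(1+1/N_b)},$$
so $N_M^{t_{M-2}}\ge A^2/d'^2$. It follows that $t_1\ge\sqrt{Q_1}\ge2^{M/2-1}A^2/d'^2$.

Take $A^2=2^{1-M/2}d'^2n$. Then $t_1\ge n$, so alternative $1$ has one sample at time $n$ and is not selected. By (16), the exponent is at most $(M-2)2^{-M/2}d'^2$. Letting $\xi\downarrow0$ completes the proof. $\square$

## 5 Numerical illustration

Suppose that the means are equally spaced with gap $d$, and that all variances equal $\lambda^2$. Then $\delta=d/(2\lambda)$ and $H_k\le\pi^2\lambda^2/(6d^2)$, so $\mathcal H=4\lambda^2/d^2$ for every $M$. Equal allocation has PICS exponent $d^2/(4M\lambda^2)$. The table gives exponents in units of $d^2/\lambda^2$. Its entries are computed from this formula and Theorems 4.2–4.3, without simulation.

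| $M$ | BOLD, at most | Equal allocation | Trimmed BOLD, at least | Any procedure in $\mathcal C$, at most |
|---|---|---|---|---|
| 30 | $8.6\times10^{-4}$ | $8.3\times10^{-3}$ | $1.1\times10^{-3}$ | $0.125$ |
| 100 | $8.8\times10^{-14}$ | $2.5\times10^{-3}$ | $1.1\times10^{-3}$ | $0.125$ |
| 1000 | $3.1\times10^{-148}$ | $2.5\times10^{-4}$ | $1.1\times10^{-3}$ | $0.125$ |

On these instances, trimmed BOLD provably has a larger exponent than BOLD when $M\ge30$, and than equal allocation when $M>212$. These comparisons concern the limit $n\to\infty$ and need not reflect performance at moderate budgets.

## 6 Conclusion

The almost sure convergence of BOLD can be sharpened to an exact exponential rate at every small tolerance, and in exponential families this rate is the best possible. Learning the allocation at the best rate does not ensure a good PICS exponent, since repeated changes of leader can cost BOLD a factor that is exponential in $M$. For normal samples, trimming the total balance condition keeps the optimal learning rate and brings the PICS exponent within a factor of 106 of the best in $\mathcal C$.

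We do not claim that this constant is sharp. The exact PICS exponents of the two algorithms, and the learning rate at large tolerances, are not determined here.

## 7 Appendix: proofs

### 7.1 Proof of Lemma 2.1

Write $D_x=\partial_uI_x$. Both $I_x(u;\theta)$ and $D_x(u;\theta)$ vanish at $u=\theta$. For $u\ne\theta$ in $\Theta$, Assumption 2.1 therefore gives
$$\underline c\le\frac{D_x(u;\theta)}{u-\theta}\le\overline c,\qquad\underline c\le\frac{2I_x(u;\theta)}{(u-\theta)^2}\le\overline c.\tag{18}$$

a) The function $D_b+\rho D_x$ is strictly increasing in $u$, negative at $\theta_x$ and positive at $\theta_b$. Its unique zero is $u_x$. By the implicit function theorem, $u_x$ is continuously differentiable, and
$$\partial_\rho u_x=-\frac{D_x}{\partial_u^2I_b+\rho\,\partial_u^2I_x}<0.$$
We have $\partial_\rho g_x=I_x(u_x;\theta_x)>0$. The ratio $I_b/I_x$ has a strictly negative derivative in $u$ on $(\theta_x,\theta_b)$, so $\partial_\rho h_x>0$.

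b) By (18) and $D_b+\rho D_x=0$, the ratio $(\theta_b-u_x)/(u_x-\theta_x)$ lies in $[\rho/\kappa,\kappa\rho]$. A second use of (18) gives the bounds on $h_x$. The bounds on $g_x$ follow from (18) and
$$\min_u\{(\theta_b-u)^2+\rho(u-\theta_x)^2\}=\frac{\rho(\theta_b-\theta_x)^2}{1+\rho}.$$

c) Each $g_x$ increases from $0$ to a finite limit $g_x(\infty)$. On $(0,\min_xg_x(\infty))$, the function $S$ has a positive derivative. By (3), it tends to $0$ at the left endpoint and to $\infty$ at the right. Hence $g^*$ exists and is unique. The implicit function theorem, applied first to $g_x^{-1}$ and then to $S(g^*)=1$, gives the differentiability in $\theta$. $\square$

### 7.2 Proof of Lemma 2.2

Under $P_\nu$, each $N_x^n\to\infty$ in probability. The strong law for the sequence $(W_{x,k})_k$ then gives $\bar W_x^n\to\nu_x$ in probability. By (4), $\frac1n\log(dP_\nu/dP)\to\Lambda(\nu)$ in $P_\nu$-probability. For any $\xi>0$,
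$$P(E_n)\ge e^{-n(\Lambda(\nu)+\xi)}\,P_\nu\Big(E_n\cap\Big\{\log\frac{dP_\nu}{dP}\le n(\Lambda(\nu)+\xi)\Big\}\Big),$$
and the last probability tends to one. $\square$

### 7.3 Proof of Lemma 4.1

All constants in this proof are uniform over $\nu\in U$. Projection onto $\Theta$ cannot increase the distance to $\nu_x$. Chernoff's inequality and a union bound thus give, for each $\xi>0$,
$$P_\nu\big(|\hat\theta_{x,k}-\nu_x|>\xi\text{ for some }x\text{ and some }k\ge K\big)\le C_\xi e^{-c_\xi K}.\tag{19}$$

For $K\ge1$, let $E_K$ be the event that, for all $x$,
$$|\hat\theta_{x,k}-\nu_x|\le r_0\ \text{ for }k>K,\qquad k(\hat\theta_{x,k}-\nu_x)^2\le C_0K\ \text{ for }k\le K.$$
If $\Theta$ is bounded, let $C_0$ be its squared length, so that the second requirement always holds. In the normal case, let $C_0=1$. The second requirement then fails with probability at most $2MK\exp(-K/(2\max_x\lambda_x^2))$. In both cases, $P_\nu(E_K^c)\le Ce^{-cK}$.

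We claim that there is a constant $C_1$ such that
$$\text{on }E_K,\qquad\min_xN_x^n\le K\ \Longrightarrow\ n\le C_1K.\tag{20}$$
Suppose that $N_w^n\le K$. Call $x$ *settled* at stage $t$ if $N_x^t>K$. A settled alternative has its estimate within $2r_0\le d/4$ of $\mu_x$. Hence the estimates of two settled alternatives are correctly ordered and at least $d/2$ apart.

Consider a stage $t<n$ at which a settled $x$ is sampled. This cannot be due to a tie in Step 1, since the other tied alternative would have at least as many samples and would also be settled. So there is a unique leader $b$.

*Case 1: $x$ is the challenger.* By (8), $h_x(\rho_x)\le\tilde\Delta^t\le1$, so $\rho_x\le\kappa^{3/2}$ by (3). If $b$ is not settled, then $N_x^t\le\kappa^{3/2}K$. If $b$ is settled, then $b\ne w$, and (3) gives
$$\frac{\underline c\,d^2N_x^t}{8(1+\kappa^{3/2})}\le\Gamma_x^t\le\Gamma_w^t\le\overline c\,N_w^t\big[(\theta_b^t-\nu_w)^2+(\theta_w^t-\nu_w)^2\big]\le CK.$$
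Either way, $N_x^t\le CK$.

*Case 2: $x$ is the leader.* By (8), $h_y(\rho_y)>1/M$ for some $y\ne x$, so $N_x^t\le CN_y^t$ by (3). Either $N_y^t\le K$, or $y$ is settled and therefore $y>x$.

Applying these bounds at the last stage before $n$ at which $x$ is sampled, we obtain
$$N_x^n\le1+C\max\Big\{K,\ \max_{y>x}N_y^n\Big\}.$$
This also holds if $x$ was not settled at that stage. Induction from $x=M$ down to $x=1$ proves (20).

Put $a=1/(2C_1)$ and $K=an$. For $n\ge1/a$, (20) shows that $\min_xN_x^n>an$ on $E_K$. Together with (19), this proves the lemma. Smaller $n$ are covered by enlarging $C$. $\square$

### 7.4 Proof of Lemma 4.2

Since $\theta^n\in U^+$, the unique leader is alternative $1$. We suppress $n$ and evaluate all functions at $\theta^n$. Note that $T_x/T_1=\rho_x/\rho_x^*$, and that $\rho_x$ and $\rho_x^*$ lie in a fixed compact subset of $(0,\infty)$. By Lemma 2.1(a) and the mean value theorem,
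$$g_x(\rho_x)-g^*=p_x\frac{T_x-T_1}{T_1},\qquad h_x(\rho_x)-h_x(\rho_x^*)=p_x'\frac{T_x-T_1}{T_1},$$
where $p_x,p_x'\in[1/C_2,C_2]$ for a constant $C_2\ge1$. Write $T_{\max}$ and $T_{\min}$ for the largest and smallest $T_x$.

Suppose that the leader is sampled. Then $\Delta>1$, so $\sum_{x\ge2}p_x'(T_x-T_1)>0$. Hence $T_1-T_y\le MC_2^2(T_{\max}-T_1)$ for every $y$, and
$$T_{\max}-T_{\min}\le(1+MC_2^2)(T_{\max}-T_1).$$

Suppose that the challenger $z$ is sampled. Then $S(g_z(\rho_z))=\tilde\Delta\le1$, so $g_z(\rho_z)\le g^*$ and $T_z\le T_1$. For $y\ge2$, the inequality $g_y(\rho_y)\ge g_z(\rho_z)$ gives $T_1-T_y\le C_2^2(T_1-T_z)$. Hence
$$T_{\max}-T_{\min}\le(T_{\max}-T_1)+C_2^2(T_1-T_z)\le C_2^2(T_{\max}-T_z).$$
The lemma follows with $c_0=1/(1+MC_2^2)$. $\square$

### 7.5 Proof of Lemma 4.3

All constants are again uniform over $\nu\in U$. Let $v_x=1/\alpha_x^*$. Choose $B\ge1$ such that $v_x\le B$ and $|\partial_yv_x|\le aB$ on $U^+$ for all $x,y$.

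Let $\xi\in(0,r_0]$, to be fixed below. Call stage $t$ *good* if $\min_xN_x^t\ge at$ and $|\theta^t-\nu|_\infty\le\xi$. At a good stage, put $Y_x^t=T_x^t-t$ and $V^t=\max_xY_x^t$. Since $\sum_x\alpha_x^*(\theta^t)Y_x^t=0$, we have $\min_xY_x^t\le0\le V^t$ and
$$|N^t-t\alpha^*(\theta^t)|\le\sum_x\alpha_x^*(\theta^t)|Y_x^t|\le2V^t.\tag{21}$$
Lemma 4.2 gives
$$Y_{x^t}^t\le(1-c_0)V^t.\tag{22}$$

*One-step increments.* Suppose that $t$ is good. Let $y=x^t$, let $W$ be the new sample, and put $\zeta=W-\nu_y$. If $t+1$ is also good, no projection occurs at either stage. The mean value theorem then gives
$$Y_x^{t+1}-Y_x^t=1_{\{x=y\}}v_x(\theta^{t+1})-1+\frac{N_x^t}{N_y^t+1}\,\partial_yv_x(\theta')\,(W-\theta_y^t),$$
for some $\theta'$ with $|\theta'-\nu|_\infty\le\xi$.

Put $\beta_x=\partial_yv_x(\nu)N_x^t/(N_y^t+1)$. This is determined by the history $\mathcal F^t$, and $|\beta_x|\le B$. By uniform continuity of the gradients on $U^+$,
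$$Y_x^{t+1}-Y_x^t\le B\,1_{\{x=y\}}+X_x,\qquad X_x:=-1+\beta_x\zeta+\omega(\xi)(1+|\zeta|),\tag{23}$$
where $\omega(\xi)\to0$ as $\xi\to0$.

Fix $\xi$ so small that $\omega(\xi)E_\nu(1+|W_{y,1}-\nu_y|)\le1/4$ for all $y$ and $\nu\in U$. Given $\mathcal F^t$, the variable $X_x$ then has mean at most $-3/4$ and a uniformly bounded exponential moment. From $e^s\le1+s+s^2e^{|s|}/2$, we obtain, for a sufficiently small fixed $\eta>0$,
$$E_\nu[e^{\eta X_x}\mid\mathcal F^t]\le1-\tfrac34\eta+C\eta^2\le e^{-\eta/2}.$$

*The drift inequality.* Let $\Phi^t=\sum_xe^{\eta Y_x^t}$. By (22), $e^{\eta Y_y^t}\le(\Phi^t)^{1-c_0}$. At a good stage $t$, (23) therefore yields
$$E_\nu\big[\Phi^{t+1}1_{\{t+1\text{ good}\}}\mid\mathcal F^t\big]\le e^{-\eta/2}\big(\Phi^t+e^{\eta B}(\Phi^t)^{1-c_0}\big)\le e^{-\eta/4}\Phi^t+C.\tag{24}$$

Let $m=\lfloor n/(4B+1)\rfloor$. We may assume $m\ge M$, by enlarging the constant in the lemma. Let $E$ be the event that all stages $m,\dots,n$ are good. By Lemma 4.1, $P_\nu(E^c)\le Ce^{-cn}$. When stage $m$ is good, $\Phi^m\le Me^{\eta Bm}$. Iterating (24),
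$$E_\nu[\Phi^n1_E]\le Me^{\eta Bm-\eta(n-m)/4}+C\le C.$$
By (21) and Markov's inequality, the probability in the lemma is at most $Ce^{-\eta nr/2}+Ce^{-cn}$. It is zero for $r>2$, so we may take $c_1=\min\{\eta,c\}/2$. $\square$

### 7.6 Proof of Lemma 4.4

Write $\bar G=G\circ\alpha^*$ and $f=\phi\circ\bar G=L\circ\alpha^*$. The function $\phi$ is Lipschitz, being finite, convex and positively homogeneous. By (18) and Lemma 2.1(c), on $U$ we have
$$c|\nu-\mu|^2\le\Lambda(\nu)\le C|\nu-\mu|^2,\qquad|\nabla\Lambda(\nu)|\le C|\nu-\mu|.\tag{25}$$

a) We have $f(\mu+sv)=s\phi(Av)+o(s)$ as $s\downarrow0$, with $\phi(Av)>0$. So the compact feasible set in (10) contains a point within $C\varepsilon$ of $\mu$, and $J(\varepsilon)\le C\varepsilon^2$. Since $f(\nu)\le C|\nu-\mu|$, we also have $J(\varepsilon)\ge c\varepsilon^2$. By (25), there is a constant $R$ such that, for $\nu\in U$,
$$\Lambda(\nu)\le J(\varepsilon)\ \Longrightarrow\ |\nu-\mu|\le R\varepsilon.\tag{26}$$

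For (b) and (c), we move $\nu$ away from $\mu$ along a ray. Suppose that $|\nu-\mu|\le R\varepsilon$ and $f(\nu)\ge3\varepsilon/4$. For $s\in[0,1]$, let $\nu_s=\mu+(1+s)(\nu-\mu)$, which lies in $U$ when $\varepsilon$ is small.

Let $\omega$ be the largest operator-norm distance between $A$ and the Jacobian of $\bar G$ on the ball of radius $2R\varepsilon$ around $\mu$. Then $\omega\to0$ as $\varepsilon\to0$. Both $\bar G(\nu_s)-\bar G(\nu)$ and $s\bar G(\nu)$ are within $s\omega R\varepsilon$ of $sA(\nu-\mu)$. Thus
$$|\bar G(\nu_s)-(1+s)\bar G(\nu)|\le2s\omega R\varepsilon.$$
By homogeneity and Lipschitz continuity of $\phi$, for small $\varepsilon$,
$$f(\nu_s)\ge(1+s)f(\nu)-Cs\omega\varepsilon\ge f(\nu)+\frac{s\varepsilon}2.\tag{27}$$
By (25),
$$\Lambda(\nu_s)\le\Lambda(\nu)+Cs\varepsilon^2.\tag{28}$$

b) Apply (27)–(28) to a minimizer in (10), and let $s\downarrow0$.

c) Put $r=|\alpha-\alpha^*(\nu)|$, and suppose that $\Lambda(\nu)+c'r<J(\varepsilon)$. Then $|\nu-\mu|\le R\varepsilon$ by (26), and $r\le C\varepsilon^2$. For small $\varepsilon$, both $\alpha$ and $\alpha^*(\nu)$ lie in a fixed neighbourhood of $\alpha^*(\mu)$ on which $L$ has a Lipschitz constant $C_L$. Hence
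$$f(\nu)\ge\varepsilon-C_Lr\ge3\varepsilon/4,\qquad s:=2C_Lr/\varepsilon\le1.$$
By (27), $f(\nu_s)\ge\varepsilon$. By (28),
$$J(\varepsilon)\le\Lambda(\nu_s)\le\Lambda(\nu)+C\varepsilon r\le\Lambda(\nu)+c'r$$
for small $\varepsilon$, which is a contradiction. $\square$

### 7.7 Proof of Lemma 4.5

We discard the null event that two sample means of different alternatives coincide. Assume that $x^{*,n}=w\ne1$.

**Step 1: a spacing inequality.** For $x\ne y$, let $q_{xy}=\lambda_x\lambda_y/(\mu_x-\mu_y)^2$. We claim that
$$\sum_{y\ne x}q_{xy}\le\delta^{-2}\quad\text{for every }x.\tag{29}$$
Estimates of this kind appear in Montgomery & Vaughan (1974). The intervals $(\mu_y-\delta\lambda_y,\ \mu_y+\delta\lambda_y)$ are disjoint, and $u\mapsto(u-\mu_x)^{-2}$ is convex on each of them for $y\ne x$. By Jensen's inequality,
$$\sum_{y\ne x}\frac{2\delta\lambda_y}{(\mu_y-\mu_x)^2}\le\int_{|u-\mu_x|\ge\delta\lambda_x}\frac{du}{(u-\mu_x)^2}=\frac2{\delta\lambda_x},$$
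which is (29).

**Step 2: a bound on the challenger's rate.** Consider a stage $t\in[M,n)$ with leader $b$ and challenger $z$, and suppress $t$. Put
$$s_x=\lambda_x/\sqrt{N_x},\qquad\tilde s_x=\lambda_x/\sqrt{\tilde N_x}\ge s_x,\qquad\ell=\sqrt{2\Gamma_z}.$$
Then $|\theta_x-\mu_x|\le Z_xs_x$ for all $x$. By (9),
$$\theta_b-\theta_x=\ell\sqrt{s_b^2+\tilde s_x^2}\ge\ell\sqrt{s_b^2+s_x^2},\qquad x\ne b.\tag{30}$$

If $b\ge2$, then $\theta_b-\theta_{b-1}\le Z_bs_b+Z_{b-1}s_{b-1}$. By (30) and the Cauchy–Schwarz inequality,
$$\ell\le\ell_b:=(Z_b^2+Z_{b-1}^2)^{1/2}.$$

If $b=1$, we use the incorrect selection. Since $\theta_w^n\ge\theta_1^n$ and the quantities $s_x$ do not increase with time, $\mu_1-\mu_w\le Z_1s_1+Z_ws_w$ at stage $t$. Hence $\theta_1-\theta_w\le2(Z_1s_1+Z_ws_w)$, and
$$\ell\le\ell_1:=2(Z_1^2+Z_w^2)^{1/2}.$$

The numbers $\ell_b$ do not depend on $t$, and
$$\sum_b\ell_b^2\le6|Z|^2,\qquad\max_b\ell_b\le2|Z|.\tag{31}$$

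Now put $n_x=N_x^n-1$, so that $\sum_xn_x=n-M$. If $n_x\ge1$, then $x$ has exactly $n_x$ samples at the last stage before $n$ at which it is chosen. Let $\mathcal A$ contain the alternatives that were the leader at that stage, and $\mathcal B$ those that were the challenger.

**Step 3: alternatives last sampled as the leader.** Let $b\in\mathcal A$, and consider its last stage. Put $p_x=\tilde N_x\lambda_b/\lambda_x$. By (9),
$$n_b<\Big(\sum_{x\ne b}p_x^2\Big)^{1/2}\le\sum_{x\ne b}p_x.$$
By the equality in (30),
$$|\mu_b-\mu_x|\le(\ell_b+Z_b)s_b+(\ell_b+Z_x)\tilde s_x.$$
Divide by $|\mu_b-\mu_x|\ge\delta\lambda_b$, and use $\tilde s_x^2=\lambda_b\lambda_x/p_x$. This gives
$$\sigma:=1-\frac{\ell_b+Z_b}{\delta\sqrt{n_b}}\le(\ell_b+Z_x)\sqrt{\frac{q_{bx}}{p_x}}.$$
If $\sigma>0$, we square, multiply by $p_x$ and sum over $x$, obtaining $\sigma^2n_b\le\sum_{x\ne b}q_{bx}(\ell_b+Z_x)^2$. By Minkowski's inequality and (29),
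$$\sqrt{n_b}\le\frac{2\ell_b+Z_b}{\delta}+\Big(\sum_{x\ne b}q_{bx}Z_x^2\Big)^{1/2}.$$
This also holds when $\sigma\le0$. Taking the Euclidean norm over $b\in\mathcal A$, and using (29), (31) and the symmetry of $q$,
$$\sum_{b\in\mathcal A}n_b\le(2\sqrt6+2)^2\,\frac{|Z|^2}{\delta^2}\le48\,\mathcal H|Z|^2.\tag{32}$$

**Step 4: alternatives last sampled as the challenger.** Define a nonincreasing sequence by $m_1=2|Z|$, $m_k=\min_{y<k}Z_y$ for $2\le k\le M-1$, and $m_M=0$. Put $R_1=0$ and
$$R_x=\max_{k<x}\frac{m_k\lambda_x}{\mu_k-\mu_x},\qquad x\ge2.$$

Let $x\in\mathcal B$, and let $b=b(x)$ be the leader at its last stage. There $\tilde N_x=n_x$ and the inequality in (9) fails, so $n_x/\lambda_x\le N_b/\lambda_b$. Equivalently, $s_b^2\le\lambda_b\lambda_x/n_x$. We claim that
$$\sqrt{n_x}\le(\ell_b+Z_b)\sqrt{q_{bx}}+\frac{Z_x}\delta+R_x.\tag{33}$$

If $b>x$, then $\theta_b>\theta_x$ implies $0<\mu_x-\mu_b\le Z_bs_b+Z_xs_x$. Multiplying by $\sqrt{n_x}/(\mu_x-\mu_b)$ gives (33).

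If $b<x$, let $k\le b$ be the smallest index with $\mu_k\le\max\{\mu_b,\theta_b\}$. For $y<k$ we have $\mu_y>\theta_b$, so (30) gives
$$\ell s_y\le\theta_b-\theta_y\le\mu_y-\theta_y\le Z_ys_y.$$
Thus $\ell\le m_k$, where for $k=1$ we use (31) instead. Since $\mu_k\le\theta_b+Z_bs_b$ and $\theta_b-\theta_x\le\ell(s_b+s_x)$,
$$\mu_k-\mu_x\le(\ell_b+Z_b)s_b+(m_k+Z_x)s_x.$$
Multiplying by $\sqrt{n_x}/(\mu_k-\mu_x)$, and using $\mu_k-\mu_x\ge\mu_b-\mu_x\ge\delta\lambda_x$, gives (33).

It remains to bound $\sum_xR_x^2$. Writing $m_k^2=\sum_{j=k}^{M-1}(m_j^2-m_{j+1}^2)$, we obtain
$$\sum_xR_x^2\le\sum_{j=1}^{M-1}(m_j^2-m_{j+1}^2)K_j,\qquad K_j:=\sum_{x\ge2}\frac{\lambda_x^2}{(\mu_{\min\{j,x-1\}}-\mu_x)^2}.$$
For $2\le j\le M-1$, we have $K_j\le(j-1)\delta^{-2}+H_j\le2(j-1)\mathcal H$. Also, $K_1\le K_2\le2\mathcal H$. Summing by parts and using $m_j\le Z_{j-1}$,
$$\sum_xR_x^2\le2\mathcal H\Big(m_1^2+\sum_{j=3}^{M-1}m_j^2\Big)\le10\,\mathcal H|Z|^2.$$

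Grouping the alternatives in $\mathcal B$ by their leader, (29) and (31) give
$$\sum_{x\in\mathcal B}(\ell_{b(x)}+Z_{b(x)})^2q_{b(x)x}\le\delta^{-2}\sum_b(\ell_b+Z_b)^2\le(\sqrt6+1)^2\,\mathcal H|Z|^2.$$
Taking the Euclidean norm of (33) over $x\in\mathcal B$, we conclude that
$$\sum_{x\in\mathcal B}n_x\le(\sqrt6+2+\sqrt{10})^2\,\mathcal H|Z|^2\le58\,\mathcal H|Z|^2.\tag{34}$$

Adding (32) and (34) gives $n-M\le106\,\mathcal H|Z|^2$. $\square$
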